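# Faster Computation of Least Small Progress Measures and Optimal Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a parity game with $n$ vertices, $m$ edges and priorities below $d$, and let $h=\lfloor d/2\rfloor$. The algorithm of Gazda and Willemse computes its least small progress measure, and winning strategies for both players, in time $O(dm\,(n/h)^h)$. We compute the same measure, together with strategies for both players that are *optimal* for the play values it encodes, in time $O(mn\log^{h+2}n)$ for every fixed $d$. For arbitrary $d$, we show that $O(n)$ calls to any parity game solver suffice. With a polynomial-time solver from recent preprints, this gives $O(n^{41}d)$ arithmetic operations.

Smaller codomains turn out to be harder. If the counters are capped at a given bound $b$, deciding whether the least measure is finite at a vertex is NP-complete, even for $b\ge n^{1-\varepsilon}$. Under the Exponential Time Hypothesis, the least measure over the succinct universal tree cannot be computed in time $n^{o(\log n)}$.

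## 1 Introduction

In a parity game two players, Even and Odd, move a token forever along the edges of a finite graph. Every vertex has an owner, who chooses the next move, and a priority. Even wins a play if the least priority that recurs forever is even. From each vertex one of the players can force a win, using a strategy that depends on the current vertex only [7].

These games underlie model checking for the modal $\mu$-calculus and controller synthesis, where strategies serve as witnesses, counterexamples and controllers. Winning strategies differ in quality: one may pass through many unfavourable priorities that another avoids. Gazda and Willemse [9] made this precise by assigning a *value* to each play. They proved that the best value either player can enforce is the least fixpoint computed by Jurdziński's Small Progress Measures (SPM) algorithm [11]. Their main theorem extends SPM so that one run, of duration $O(dm\,(n/h)^h)$ with $h=\lfloor d/2\rfloor$, delivers winning strategies for both players along with this fixpoint.

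The cost of finding winning strategies has since fallen sharply. Calude et al. [2] reached quasi-polynomial time. Jurdziński and Lazić [12] did so by replacing the codomain of SPM with a succinct universal tree (see also [5]). A recent preprint of OpenAI [17], explained by Fearnley [8], leads to polynomial time, and Comin [4] derives the explicit bound $O(m+n^{40}(d+1))$ from an algorithm of Hajiaghayi and Mittal.

These algorithms compute other fixpoints than SPM does, and they do not guarantee optimal play values. The strategy iteration of Koh and Loho [15] does compute least measures over a given tree. For the least small progress measure itself, however, we know of no stated worst-case bound that improves on the exponent $h$.

Our *first* contribution is such a bound (Theorem 3). We compute the least small progress measure and optimal strategies for both players:

* in time $O(mn\log^{h+2}n)$ for fixed $d$, which improves on [9] for every $d\ge4$;
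* in time $mn^{1+o(1)}$ for $d=o(\log n)$;
* for arbitrary $d$, with $O(n)$ calls to any solver, and hence in polynomial time by [4].

The improvement concerns the exact measure and optimal strategies. We do not lower the best known bounds for finding strategies that merely win. Only the last item depends on the recent, unrefereed preprints.

We start by describing each component of the measure as a sequence of layers, in the tradition of signatures [7, 19]. Computing the layers one at a time costs a factor $n$. To avoid it, we propose layers using cheap searches for small dominions, and we show that a *single* game tests a whole proposed sequence. Searching for small dominions first is an idea from [13, 18, 3]. The shape of our recursion, one expensive call between two cheaper ones, follows [12, 16].

Our *second* contribution shows that the result depends on the codomain (Section 7). With smaller counters the least measure becomes NP-hard to compute. For the succinct universal tree, quasi-polynomial time is necessary under the Exponential Time Hypothesis.

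## 2 Parity Games

A parity game $G$ consists of a finite directed graph $(V,E)$ without dead ends, a partition of $V$ into the vertices of Even and of Odd, and a priority function $\mathcal P:V\to\{0,\dots,d-1\}$. We put $n=|V|$, $m=|E|$ and $h=\lfloor d/2\rfloor$, and we write $n_i$ for the number of vertices of priority $i$. After closing gaps between priorities we may assume $2\le d\le 2n$. We write $\lg$ for $\log_2$, and $[\varphi]$ for $1$ if $\varphi$ holds and $0$ otherwise.

**Plays and strategies.** A play is an infinite path. Even wins it if the least priority occurring infinitely often is even, and Odd wins it otherwise. A strategy is *positional* if it depends on the current vertex only. An edge is *consistent* with a positional strategy if the strategy selects it or if it leaves a vertex of the opponent. The set $V$ splits into the winning regions of the two players, and each player has one positional strategy that wins from the whole of that player's region [7]. The *dual* game is obtained by swapping the owners and adding one to every priority.

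**Dominions.** A *dominion* will always be one of Even: a set $D$ such that she has a strategy keeping every play from $D$ inside $D$ and winning it.

We shall build auxiliary games by redirecting edges. A redirected edge keeps its identity, so strategies translate back to the original game. Parallel edges are merged when a game is passed to a solver.

## 3 Progress Measures and Lifting

We use tuples $x=(x_1,x_3,\dots,x_{2h-1})$ indexed by the odd priorities and ordered lexicographically. The relations $<_p$, $\le_p$ and $=_p$ compare only the components of index at most $p$. An extra element $\top$ exceeds every tuple in all these orders.

**Definition 1.** Let $T$ be a well-ordered set of tuples and let $\rho:V\to T\cup\{\top\}$. An edge $(v,w)$ with $\rho(v)\ne\top$ is *progressive* if $\rho(v)\ge_{\mathcal P(v)}\rho(w)$, strictly so when $\mathcal P(v)$ is odd. We call $\rho$ a *$T$-measure* if, whenever $\rho(v)\neq\top$, some edge leaving $v$ is progressive if Even owns $v$, and all of them are if Odd owns $v$.

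Even wins every play that consists of progressive edges [11]. Lowering the value at the head of a progressive edge keeps the edge progressive. Hence the pointwise minimum of all $T$-measures is a $T$-measure, the *least* one.

SPM uses the codomain $\mathbb M=\{x\in\mathbb N^h: x_i\le n_i\text{ for all odd } i\}$. We write $\bar\rho$ for the least $\mathbb M$-measure. It differs from $\top$ exactly on Even's winning region [11], which we denote by $W$.

The following construction of measures is standard [11, 14].

**Lemma 1.** Consider a subgraph of $G$ in which the least priority of every cycle is even. For odd $j$, consider the finite paths from $v$ in this subgraph whose non-final vertices all have priority at least $j$. Let $\nu_j(v)$ be the largest number of non-final positions of priority $j$ on such a path. Then $\nu_j(v)\le n_j$, and every edge $(v,w)$ of the subgraph satisfies
$$\nu_j(v)\ge\nu_j(w)+[\mathcal P(v)=j]\qquad\text{for all odd } j\le\mathcal P(v).$$

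*Proof.* A vertex of priority $j$ that repeats on such a path would lie on a cycle with least priority $j$. For the inequality, prefix a best path from $w$ with $v$. ∎

The *value* $\theta(\pi)$ of a play $\pi$ is $\top$ if Odd wins $\pi$. Otherwise it is the tuple whose component $j$ counts the visits to priority $j$ before the first visit to a smaller priority [9]. A strategy of Even is *optimal* if it guarantees $\theta(\pi)\le\bar\rho(v)$ from every vertex $v$. A strategy of Odd is *optimal* if it guarantees $\theta(\pi)\ge\bar\rho(v)$ from every $v$. In particular, an optimal strategy wins on its owner's winning region.

**Theorem 1** (Gazda and Willemse [9]). Both players have optimal strategies. The measure $\bar\rho$ and winning strategies for both players can be computed in time $O(dm\,(n/h)^h)$.

We also need the succinct codomain. Order binary strings by $0s<\epsilon<1s'$, where $\epsilon$ is the empty string, and by $as<as'$ if and only if $s<s'$, for each bit $a$. Let $\mathbb S_b$ consist of the $h$-tuples of binary strings of total length at most $b$. Counting by total length gives $|\mathbb S_b|\le2^{b+1}\binom{b+h-1}{b}$.

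**Proposition 1** (Jurdziński and Lazić [12]; see also [6, Section 7]). For $k=2^b$, let $\mathrm{Dom}_k(G)$ be the set on which the least $\mathbb S_b$-measure differs from $\top$. This set lies in Even's winning region and contains every dominion with at most $k$ vertices. Lifting computes it, together with a positional winning strategy on it, in time
$$O\!\left(mk\,(d+b)\binom{b+h-1}{b}\right).$$

The bound is the usual $O(m|\mathbb S_b|)$ operations on tuples, each charged $O(d+b)$. In $\mathrm{Dom}_k(\cdot)$ the argument may be any game with priorities below $d$.

## 4 A layered interpretation of progress measures

Let $\mu$ be the least $\mathbb N^h$-measure, whose counters are unbounded. We have $\mu\le\bar\rho$, so $\mu$ also differs from $\top$ exactly on $W$. Moreover,
$$\mu_j(v)=0\qquad\text{for } v\in W \text{ and } j>\mathcal P(v),\tag{1}$$
because setting these components to zero keeps all progressive edges progressive.

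Fix an odd priority $i$. We describe the component $\mu_i$ in terms of $W$ and the earlier components.

**Definition 2.** The arena $H_i$ has the vertices $v\in W$ with $\mathcal P(v)\ge i$, with their owners and priorities. It also has a vertex $z$ of priority $0$ with a loop of cost $0$. For each such $v$, an edge $(v,w)$ of $G$ is treated as follows.

* If $\mu(w)>_{i-1}\mu(v)$, which includes the case $w\notin W$, it is deleted.
* If $\mu(w)<_{i-1}\mu(v)$, it is redirected to $z$ and has cost $0$.
* If $\mu(w)=_{i-1}\mu(v)$, it has cost $[\mathcal P(v)=i]$, and it is redirected to $z$ when $\mathcal P(w)<i$.

No progressive edge is deleted. So $H_i$ has no dead ends, and Odd keeps all his edges. Put $\mu_i(z)=0$. By (1), the redirection in the third case does not change $\mu_i$ at the head. Therefore, if a progressive edge from $v$ has cost $c$ and head $u$ in $H_i$, then
$$\mu_i(v)\ge c+\mu_i(u).\tag{2}$$

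Our auxiliary games have two further vertices, *win* and *lose*. Each has only a loop, and their priorities are $0$ and $1$ respectively.

**Definition 3.** For a set $A$ of vertices of $H_i$, the parity game $H_i[A]$ is played on the vertices outside $A$, together with *win* and *lose*. Edges into $A$ are redirected to *win*. The remaining edges of cost $1$ are redirected to *lose*. The set $\Phi(A)$ consists of $A$ and all vertices of $H_i$ that Even wins in $H_i[A]$.

**Theorem 2.** Let $L_\ell$ be the set of vertices $v$ of $H_i$ with $\mu_i(v)\le\ell$, so that $L_{-1}=\emptyset$. Then $L_\ell=\Phi(L_{\ell-1})$ for all $\ell\ge0$, and $L_{n_i}$ contains every vertex of $H_i$. Consequently $\mu=\bar\rho$.

*Proof.* Let $\mu_i(v)=\ell$, and let Even choose progressive edges. By (2), a play from $v$ either enters $L_{\ell-1}$, or stays at value $\ell$ and uses only edges of cost $0$. In the second case it ends in the loop at $z$ or is a progressive play of $G$, so Even wins it. Hence $L_\ell\subseteq\Phi(L_{\ell-1})$.

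Suppose that $D=\Phi(L_{\ell-1})\setminus L_\ell$ is nonempty. Let $\sigma$ be Even's positional winning strategy in $H_i[L_{\ell-1}]$. An edge from $D$ that is consistent with $\sigma$ either enters $L_{\ell-1}$, or has cost $0$ and its head in $L_\ell\cup D$. The consistent edges inside $D$ form a graph to which Lemma 1 applies. Let $\nu$ be the resulting function, and let $M$ exceed every component of every finite value of $\mu$. Define $\mu'=\mu$ outside $D$, and for $v\in D$ put
$$\mu'_j(v)=\begin{cases}\mu_j(v)&j<i,\\ \ell&j=i,\\ M+\nu_j(v)&j>i.\end{cases}$$
Then $\mu'<\mu$ on $D$, so progressive edges leaving other vertices stay progressive. Let $(v,w)$ be an edge of $G$ that is consistent with $\sigma$, with $v\in D$. It was not deleted, so there are three cases.

1. $\mu(w)<_{i-1}\mu(v)$. These components are unchanged and $\mathcal P(v)\ge i$, so the edge is progressive for $\mu'$.
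2. $\mu(w)=_{i-1}\mu(v)$ and $w\in D$. The edge has cost $0$, so $\mathcal P(v)>i$. We have $\mu'(v)=_i\mu'(w)$, and Lemma 1 shows that the edge is progressive.
3. $\mu(w)=_{i-1}\mu(v)$ and $w\notin D$. Here $\mu_i(w)+[\mathcal P(v)=i]\le\ell$. If $\mu_i(w)<\ell$, then $\mu'(v)>_i\mu'(w)$. Otherwise $\mathcal P(v)>i$ and $\mu'(v)=_i\mu'(w)$. This suffices when $\mathcal P(v)=i+1$. When $\mathcal P(v)\ge i+2$, we use $\mu'_{i+2}(v)\ge M>\mu'_{i+2}(w)$.

Thus $\mu'$ is a measure below $\mu$, a contradiction. This proves the recurrence.

Next, let $\ell\ge1$ and suppose that $L_\ell\setminus L_{\ell-1}$ has no vertex of priority $i$. From this set Even's progressive strategy uses only edges of cost $0$, and it either wins inside the set or reaches $L_{\ell-1}=\Phi(L_{\ell-2})$. The set is then contained in $\Phi(L_{\ell-2})$, and so it is empty. By the recurrence, all layers after an empty one are empty too. Hence $\mu_i\le n_i$ on $W$.

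This holds for every odd $i$. So $\mu$ is an $\mathbb M$-measure, and $\mu=\bar\rho$. ∎

## 5 Measure and strategy construction

Theorem 2 yields $\bar\rho_i$ after solving at most $n_i+1$ games. A layer with fewer than $k$ vertices could be found more cheaply by $\mathrm{Dom}_k$. The difficulty is that a small answer from $\mathrm{Dom}_k$ does not show that the layer is small, since a large dominion may have been missed. Checking each layer separately would cancel the saving.

### 5.1 Testing many layers with one game

A *chain* is a sequence $B_0\subsetneq B_1\subsetneq\dots\subsetneq B_s$ of vertex sets of $H_i$ with $B_j\subseteq\Phi(B_{j-1})$ for $1\le j\le s$. It is *exact* if $B_j=\Phi(B_{j-1})$ for all these $j$. The *rank* $r(v)$ is the least $j$ with $v\in B_j$, or $s+1$ if there is none.

**Definition 4.** The game $\mathrm{Test}(B_0,\dots,B_s)$ is played on the vertices of rank at least $2$, together with *win* and *lose*. An edge of $H_i$ from $v$ to $u$ of cost $c$ is

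* redirected to *win* if $r(u)+c<r(v)$,
* kept if $c=0$ and $r(u)=r(v)$,
* redirected to *lose* otherwise.

**Lemma 2.** Let $B_0,\dots,B_s$ be a chain.

1. If it is exact, Odd wins every vertex of the test game except *win*.
2. If $D=\Phi(B_{j-1})\setminus B_j$ is nonempty for some $1\le j\le s$, the test game has a dominion with at most $|D|+1$ vertices that contains a vertex other than *win*.

*Proof.* (1) Suppose that Even wins a vertex $v$ of rank $j+1$, where $1\le j\le s$. Let her follow the same strategy in $H_i[B_{j-1}]$. Kept edges have cost $0$ and stay at rank $j+1$. An edge that the test game sends to *win* either enters $B_{j-1}$, or has cost $0$ and enters $B_j\subseteq\Phi(B_{j-1})$. In both cases she can go on to win. So $v\in\Phi(B_{j-1})\setminus B_j$, and the chain is not exact.

(2) Let $t\ge j+1$ be the largest rank in $D$, and let $D'$ consist of the vertices of $D$ of that rank. Take Even's positional winning strategy in $H_i[B_{j-1}]$, and a consistent edge from $D'$ with head $u$ and cost $c$.

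If $u\in B_{j-1}$, then $r(u)+c\le j<t$, so the test game sends the edge to *win*. Otherwise $c=0$ and $u\in B_j\cup D$. Then either $r(u)<t$ and the edge goes to *win*, or $u\in D'$ and the edge is kept. Consistent plays that stay in $D'$ are won by Even. Hence $D'\cup\{\mathit{win}\}$ is a dominion. ∎

The size bound in part 2 does not depend on what follows $B_j$ in the chain. Later mistakes therefore cannot hide an earlier one, and binary search can locate the first.

### 5.2 The layering algorithm

In Algorithm 1 the parameter $k$ is a power of two.

**Algorithm 1.** Computing layers with budget $k$.

```
 1  function Advance(A, k)
 2      if k = 1 then return (A)
 3      (B_0, ..., B_q) ← Advance(A, k/2)
 4      s ← 0;  t ← q + 1
 5      while t − s > 1 do
 6          j ← ⌊(s + t)/2⌋
 7          if Dom_k(Test(B_0, ..., B_j)) has a vertex other than win
 8              then t ← j  else s ← j
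 9      B ← B_s ∪ (Dom_k(H_i[B_s]) \ {win})
10      if B = B_s then return (B_0, ..., B_s)
11      return (B_0, ..., B_s) followed by Advance(B, k/2)
```

**Lemma 3.** Let $A=A_0\subsetneq A_1\subsetneq\cdots$ be the iterates of $\Phi$ on $A$, up to the first fixpoint. Let $J$ be the largest index with $|A_J\setminus A|<k$. Then $\mathrm{Advance}(A,k)$ returns a chain that begins with $A_0,\dots,A_J$.

*Proof.* We use induction on $k$. For $k=1$ we have $J=0$. Let $k\ge2$. Proposition 1 gives $B\subseteq\Phi(B_s)$, so the result is a chain.

Let $e\le q$ be the largest index for which $B_0,\dots,B_e$ is exact. By Lemma 2(1), the condition in line 7 fails for $j\le e$. Hence $t>e$ throughout, and the loop ends with $s\ge e$. If $J\le e$, we are done.

Suppose that $e<J$. The first recursive call did not return a chain beginning with $A_0,\dots,A_{e+1}$. By the induction hypothesis and the choice of $J$,
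$$k/2\le|A_{e+1}\setminus A|<k.\tag{3}$$
If $e=q$, then $s=e$. If $e<q$, then $\Phi(B_e)\setminus B_{e+1}$ is nonempty and has fewer than $k$ vertices. By Lemma 2(2) and Proposition 1, the condition in line 7 then holds for every $j>e$, and again $s=e$.

Even's winning region in $H_i[A_e]$ is $(A_{e+1}\setminus A_e)\cup\{\mathit{win}\}$, a dominion with at most $k$ vertices. So line 9 computes $B=A_{e+1}$. By (3) we have $|A_J\setminus B|<k/2$. The second recursive call therefore begins with $A_{e+1},\dots,A_J$. ∎

### 5.3 Optimal strategies for both players

Even's strategy is to choose progressive edges of $\bar\rho$ on $W$, and arbitrary edges elsewhere.

Odd's strategy comes from the test games. Take the exact chain $\emptyset,L_0,L_1,\dots$ that ends with all vertices of $H_i$. Its ranks are $\bar\rho_i+1$, so its test game is played on the vertices with $\bar\rho_i\ge1$. By Lemma 2(1), Odd has a positional strategy $\tau_i$ that wins from all of them. Read in $G$, this strategy has two properties.

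* **(T1)** If $v\in W$, $\bar\rho_i(v)\ge1$ and $(v,w)$ is consistent with $\tau_i$, then either $\bar\rho(w)>_{i-1}\bar\rho(v)$, or $\bar\rho(w)=_{i-1}\bar\rho(v)$ and $\bar\rho_i(w)+[\mathcal P(v)=i]\ge\bar\rho_i(v)$. Any other edge would lead to *win*.
* **(T2)** Suppose that a play in $W$ is consistent with $\tau_i$ and avoids priority $i$, and that the components of $\bar\rho$ up to $i$ are constant along it, with $\bar\rho_i\ge1$. Then Odd wins it, since it is a play of the test game.

Odd's strategy $\tau$ remembers the least priority $p$ seen so far, including that of the current vertex $v$. Outside $W$ it follows a positional winning strategy. Inside $W$ it follows $\tau_i$, where $i$ is the largest odd index with $i\le p$ and $\bar\rho_i(v)\ge1$. If there is no such index, it moves arbitrarily. Only the number of odd indices up to $p$ matters, so $h+1$ memory states suffice.

**Lemma 4.** Both strategies are optimal.

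*Proof.* Consider a play $\pi=v_0v_1\cdots$ inside $W$, and define:

* $p_s$, the least priority among $v_0,\dots,v_s$;
* $c_s$, the tuple whose component $j$ counts the positions $s'<s$ with $\mathcal P(v_{s'})=p_{s'}=j$;
* $y_s$, the tuple $\bar\rho(v_s)$ with its components of index above $p_s$ set to zero.

By (1), $c_0+y_0=\bar\rho(v_0)$, and $y_{s+1}$ agrees with $\bar\rho(v_{s+1})$ at all indices up to $p_s$. If Even wins $\pi$, then $c_s$ is eventually equal to $\theta(\pi)$.

Suppose that $v_0\in W$ and that Even follows her strategy. The play stays in $W$ and she wins it. Progressiveness gives $y_{s+1}\le y_s$. The inequality is strict when $\mathcal P(v_s)=p_s$ is odd, which is the only case in which $c_s$ changes. In that case $c_s$ grows by one at index $p_s$, and both $y_s$ and $y_{s+1}$ vanish above that index. So $c_s+y_s$ never increases, and $\theta(\pi)\le\bar\rho(v_0)$. For $v_0\notin W$ there is nothing to prove.

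Now suppose that Odd follows $\tau$. We may assume that Even wins $\pi$, so that $\pi$ stays in $W$. We claim that $c_s+y_s$ never decreases. This is clear when $y_s=0$. Otherwise the step is consistent with $\tau_i$, where $i$ is the last nonzero index of $y_s$. By (T1), the sum does not decrease in the order $\le_i$. Above $i$ the tuple $y_s$ vanishes, so no later component decreases either.

The sum takes finitely many values, so $c_s$ and $y_s$ are both eventually constant. Suppose that the limit of $y_s$ has a last nonzero index $i$. Then $p_s\ge i$ for all $s$. Since $c_s$ stabilises, priority $i$ is eventually avoided, and (T2) says that Odd wins $\pi$. This is a contradiction. The limit is therefore zero, and $\theta(\pi)\ge c_0+y_0=\bar\rho(v_0)$. ∎

We can now state the main result.

**Theorem 3.** Let $G$ have $n$ vertices, $m$ edges and priorities below $d$. The measure $\bar\rho$, positional winning strategies for both players, an optimal positional strategy for Even, and an optimal strategy for Odd with at most $h+1$ memory states can all be computed in either of the following ways.

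**(a)** In time
$$O\!\left(d\,(d+\lambda)\,\lambda^2\cdot mn\binom{\lambda+h-1}{\lambda}\right),\qquad\lambda=\lceil\lg(n+3)\rceil .$$
This is $O(mn\log^{h+2}n)$ for fixed $d$, and $mn^{1+o(1)}$ for $d=o(\log n)$.

**(b)** With at most $3\eta+1$ calls to any solver that returns winning regions and positional winning strategies, and $O((\eta+d)m)$ further time. Here $\eta$ is the number of vertices of odd priority. Each call is on a game with at most $n+3$ vertices, $O(m)$ edges and priorities below $d$.

*Proof.* We first solve $G$, and then compute $\bar\rho_1,\bar\rho_3,\dots$ in turn. For every edge we record how its endpoints compare on the components found so far. Each $H_i$ can then be built in time $O(m)$. Once $\bar\rho_i$ is known, solving one test game gives $\tau_i$. Correctness follows from Theorem 2 and Lemma 4.

For (b), the component $\bar\rho_i$ vanishes if $n_i=0$. Otherwise the layers take at most $n_i+1$ calls and $\tau_i$ takes one more, and $n_i+2\le3n_i$.

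For (a), put $K=2^\lambda$ and $\beta=\binom{\lambda+h-1}{\lambda}$. The arena $H_i$ has fewer than $K$ vertices. By Lemma 3, $\mathrm{Advance}(\emptyset,K)$ therefore returns exactly the chain of Theorem 2. We store chains as arrays of ranks, so each auxiliary game is built in time $O(m)$.

There are at most $K/k$ invocations with parameter $k$, and each calls $\mathrm{Dom}_k$ at most $\lambda+1$ times. By Proposition 1, their total cost is $O(\lambda\, mK(d+\lambda)\beta)$. Summing over the $\lambda$ values of $k\ge2$ and the $h$ values of $i$ gives the stated bound.

The region $W$ is $\mathrm{Dom}_K(G)$. Odd's positional strategies in $G$ and in the $h$ final test games come from Proposition 1, applied with budget $K$ to the dual games. These have at most $h+1$ odd priorities, and $\binom{\lambda+h}{\lambda}\le(\lambda+1)\beta$. So these runs also fit within the bound. ∎

Comin [4, Corollary 3] shows that winning regions and positional winning strategies can be computed deterministically in $O(m+n^{40}(d+1))$ arithmetic operations, on numbers of polynomial length. Part (b) then gives the following.

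**Corollary 1.** With the solver of [4], all objects in Theorem 3 can be computed deterministically in $O(n^{41}d)$ arithmetic operations, and hence in polynomial time.

Bernet, Janin and Walukiewicz [1] introduced *permissive* strategies. These are nondeterministic winning strategies that allow every play of every positional winning strategy. Their construction takes time exponential in $d$, but it can be driven by $\bar\rho$ alone.

**Corollary 2.** Within the bounds of Theorem 3, one can compute a permissive strategy for Even on $W$ that uses $O(d\log n)$ bits of memory and checks a move in time $O(d)$.

*Proof.* The memory holds a tuple $x\in\mathbb M$, initially $(n_1,n_3,\dots)$. On leaving a vertex of priority $p$, replace $x$ by the greatest $x'\in\mathbb M$ with $x'\le_p x$, strictly so if $p$ is odd. Allow a move to $w$ if $\bar\rho(w)\le x'$.

If $\bar\rho(v)\le x$, then $x'$ exists and every progressive edge from $v$ is allowed. So Even always has a move, and Odd is never restricted. The memory contents make every edge of an allowed play progressive, so Even wins that play.

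Now take a play that follows a positional winning strategy. Let $c_j$ count the vertices of priority $j$ left since a smaller priority was last left. Apply Lemma 1 to the graph reachable under the strategy. The resulting $\nu$, extended by $\top$, is a measure, so $\bar\rho\le\nu$. No vertex of odd priority $j$ repeats without a smaller priority in between, so $c_j+\nu_j(w)\le n_j$ on arrival at $w$. By induction along the play, the memory then holds $(n_j-c_j)_j$. This is at least $\nu(w)$, so the move is allowed. ∎

## 6 Illustrating the new algorithm

Consider a game in which Even owns all vertices. A vertex $u_1$ of priority $2$ has a loop, and a vertex $u_2$ of priority $1$ has an edge to $u_1$. Four vertices of priority $2$ form a cycle $w_1\to w_2\to w_3\to w_4\to w_1$, and there is a further edge $w_1\to u_2$.

Suppose that the searches with small budgets overlook the cycle, and that line 3 returns
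$$B_0=\emptyset,\quad B_1=\{z,u_1\},\quad B_2=B_1\cup\{u_2\},\quad B_3=B_2\cup\{w_1\}.$$
This chain reflects the move $w_1\to u_2$, which wins but visits priority $1$ needlessly.

Let $k=8$. The binary search first examines $\mathrm{Test}(B_0,B_1,B_2)$ and then $\mathrm{Test}(B_0,B_1)$. In both games the vertices of the cycle have equal rank and form a dominion. So the search ends with $s=0$, and line 9 finds the true first layer $\{z,u_1,w_1,\dots,w_4\}$. The second recursive call adds $u_2$. Thus $\bar\rho_1$ is $1$ at $u_2$ and $0$ elsewhere, and the optimal move at $w_1$ is to stay on the cycle.

## 7 Least measures over smaller codomains

Let $T$ be a finite set of $h$-tuples, and consider games with priorities $0,\dots,2h$. For a priority $p$, let $g_p(x)$ be the least $y\in T$ with $y\ge_p x$, strictly so if $p$ is odd. Put $g_p(x)=\top$ if there is no such $y$. These maps are monotone, and $g_{2h}$ is the identity.

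Consider an acyclic circuit with one input and with gates $\min$, $\max$ and $g_p$, computing a function $F$. We turn it into a game with an edge from each gate to each of its arguments.

* A gate $g_p$ becomes a vertex of priority $p$.
* A gate $\min$ or $\max$ becomes a vertex of priority $2h$, owned by Even or Odd respectively.
* The input becomes a vertex $v_*$ of priority $2h$, with a single edge to the output gate.

**Lemma 5.** The least $T$-measure assigns to $v_*$ the least $x\in T$ with $F(x)\le x$, or $\top$ if there is none.

*Proof.* A labelling $\rho$ is a measure exactly when two conditions hold: the label of each gate is at least the gate's function applied to the labels of its arguments, and $\rho(v_*)$ is at least the label of the output. By monotonicity, every measure satisfies $F(\rho(v_*))\le\rho(v_*)$. Conversely, if $F(x)\le x$, then evaluating the circuit at $x$ gives a measure. ∎

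Say that a circuit *accepts* $x\in T$ if $F(x)\le x$. Then $\max$ and $\min$ act as conjunction and disjunction.

For odd $j$, consider the values that component $j$ takes among the tuples $y\in T$ with $y=_{j-1}x$. Let $\mathrm{left}_j(x)$ count those below $x_j$, and let $\mathrm{right}_j(x)$ count those above it. The map $g_{j-1}$ goes to the least tuple with the current prefix. The map $g_j$ goes to the least tuple with the next value of component $j$, or passes to a larger prefix or $\top$ if there is no next value. Hence
$$g_j^{\,a}(g_{j-1}(x))\le x\iff\mathrm{left}_j(x)\ge a,\qquad g_{j-1}(g_j^{\,a}(x))\le x\iff\mathrm{right}_j(x)\ge a.\tag{4}$$
Each of these tests has $a+1$ gates.

By Theorem 2, the least measure over $\{0,\dots,b\}^h$ equals $\bar\rho$ whenever $b\ge n$. For somewhat smaller bounds the problem is hard.

**Theorem 4.** Given a game, a vertex $v$ and a bound $b$, it is NP-complete to decide whether the least $\{0,\dots,b\}^h$-measure differs from $\top$ at $v$. Here $d$ is part of the input. The problem remains NP-complete for $b=1$, and also for instances with $b\ge n^{1-\varepsilon}$, for each fixed $0<\varepsilon<1$.

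*Proof.* A measure that differs from $\top$ at $v$ is a certificate, so the problem is in NP.

Given a CNF formula of size $s$, use one component per variable and read $x_j\ge1$ as true. The positive literal is the test $\mathrm{left}_j\ge1$, and the negative literal is the test $\mathrm{right}_j\ge b$. By (4) and Lemma 5, we obtain a game with at most $Cbs$ vertices, for an integer constant $C$, in which $v_*$ has a finite measure exactly when the formula is satisfiable. Now take $b=1$ or $b=(Cs)^{\lceil1/\varepsilon\rceil}$. ∎

The Exponential Time Hypothesis [10] implies that 3-SAT on $N$ variables cannot be decided in time $2^{o(N)}$.

**Theorem 5.** Under the Exponential Time Hypothesis, no algorithm computes the least $\mathbb S_{\lceil\lg n\rceil}$-measure of every game with $n$ vertices in time $n^{o(\log n)}$.

*Proof.* Take a 3-CNF formula. After padding it has $N=q^2$ variables, which we split into $q$ groups of $q$. Our tuples have a first component $x_1$, followed by $q$ blocks. Block $a$ has one component for each of the $2^q$ assignments $u$ to group $a$.

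An assignment to all variables is encoded by writing the string $1$ in the chosen component of each block, and $\epsilon$ in the other components of the block. This uses $q$ bits. We write $b=\lceil\lg n\rceil$, where $n$ is the size of the game constructed below, and we put $x_1=0^{b-q}$. The construction will not depend on $b$.

The strings below $0^{b-q}$ are those that begin with $0^{b-q+1}$, and $2^q-1$ of them have length at most $b$. So the test $\mathrm{left}_1\ge2^q-1$ accepts exactly when $x_1\ge0^{b-q}$. This test has $2^q$ gates, which ensures $b\ge q$.

Suppose that exactly $r$ bits are unused before component $j$. Then that component ranges over the $2^{r+1}-1$ strings of length at most $r$. A conjunction of two tests from (4) accepts exactly when $x_j$ is a prescribed one of these strings. We call it the test for that string *with $r$ bits*.

For block $a$, put $r=q-a+1$. Let $Q(a,u)$ be the conjunction of:

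* the tests for $\epsilon$ with $r$ bits at the components of the block before $u$;
* the test for $1$ with $r$ bits at component $u$;
* the tests for $\epsilon$ with $r-1$ bits at the components of the block after $u$.

If exactly $r$ bits are unused at the start of the block, induction over its components shows that $Q(a,u)$ accepts exactly when the block encodes $u$.

The final circuit is the conjunction of:

* the test $\mathrm{left}_1\ge2^q-1$;
* for each block $a$, the disjunction $\bigvee_uQ(a,u)$;
* for each clause, the disjunction of those $Q(a,u)$ for which $u$ makes one of its literals true.

Every accepted tuple has $x_1\ge0^{b-q}$. By induction over the blocks, the accepted tuples with $x_1=0^{b-q}$ are exactly the encodings of satisfying assignments. By Lemma 5, the formula is satisfiable if and only if the least measure at $v_*$ is a tuple with first component $0^{b-q}$.

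The game has $n=2^{\Theta(q)}$ vertices and is built in time $2^{O(q)}$. Time $n^{o(\log n)}$ would therefore decide satisfiability in time $2^{o(q^2)}=2^{o(N)}$. ∎

Lifting computes this measure in time $n^{O(\log n)}$. Under the hypothesis, it is thus optimal for that task up to the constant in the exponent.

## 8 Conclusions and Future Work

We have shown two things about the cost of least progress measures.

1. The least small progress measure and optimal strategies for both players can be computed in time $O(mn\log^{h+2}n)$ for fixed $d$. In general they take $O(n)$ calls to a solver, and so polynomial time with the solver of [4].
2. Polynomial time does not extend to capped counters unless P = NP, nor to the succinct universal tree unless the Exponential Time Hypothesis fails.

It remains open whether the factor $n$ in Theorem 3(b) can be removed. Algorithm 1 reduces it to $O(d\log^2 n)$ for any solver that, like $\mathrm{Dom}_k$, finds all dominions of size at most $k$ in an $O(k/n)$ fraction of its full running time. It would be useful to know whether the polynomial-time solvers can be given this property.
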